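# Resilient Self-Triggered Consensus with Ternary Control: A Quadratic and Delay-Independent Error Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus among $n$ agents with ternary control and self-triggered broadcasts, where each regular agent has at most $F\ge1$ adversarial neighbors. For $(2F+1)$-robust networks, Matsume, Wang, and Ishii bounded the consensus error by the sensitivity parameter $\varepsilon$ times a factor exponential in $n$ and in the delay. We replace the weighted average in their protocol by an asymmetric rule tuned to $n$ and obtain the error level $n^2\varepsilon$ in finite time. This holds for all finite delays and for Byzantine adversaries, provided that the regular agents form an $(F+1)$-robust graph. For $F=o(n)$ and a delay bound of at least 18 times the error level, the factor $n^2$ is asymptotically optimal, including its constant, among deterministic memoryless rules that are common to all agents and satisfy the usual validity condition.

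## I. INTRODUCTION

Agents that coordinate over a network act on data which they cannot verify, and a few compromised agents can keep the others from agreeing. A classical remedy is to discard the most extreme of the received values and average the rest [1], [2]. Such mean subsequence reduced (MSR) algorithms succeed on noncomplete networks under tight conditions expressed by graph robustness [3], [4].

When actuation and communication are limited, the self-triggered scheme of De Persis and Frasca [5] is attractive. Its inputs take only the values $-1$, $0$, and $1$, and the updates of each agent are separated by a minimum time. The price is that consensus is approximate. Senejohnny et al. [6] made this scheme resilient under a condition on common neighbors. Matsume, Wang, and Ishii [7] treated directed networks with delays by combining it with the event-based MSR (E-MSR) algorithm of [8]. Their main theorem concerns $(2F+1)$-robust networks with at most $F$ malicious agents. It guarantees the error level $c$ if

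$$
\varepsilon\le\frac{\omega^{(\kappa+1)n-1}(1-\omega)}{1-\omega^{(\kappa+1)n-1}}\,c. \tag{1}
$$

Here $\varepsilon$ is both the dead zone and the minimum time between updates, and $\omega\in(0,1)$ is the smallest weight. The number $\kappa$, denoted by $\tau$ in [7], bounds the age of the data in triggering events.

Later, Yuan and Ishii [9] studied event-triggered agents in discrete time, with bounded delays and no input constraint. They allowed Byzantine adversaries and removed the delay from the error bound. Their threshold is still exponentially small: it is at most $\gamma^{N\theta}c/(4N\theta)$ for $N$ regular agents, weights at least $\gamma$, and update intervals at most $\theta$. Tight graph conditions for asynchronous Byzantine consensus by MSR algorithms are given in [9], [10].

In this paper, we keep the controller, the timer, the messages, and the deletion step of [7], and change only how the retained values are combined. Our contributions are as follows.

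1. Condition (1) is replaced by $\varepsilon\le c/n^2$ (Theorem 1). The agents use $n$, but need no delay bound, common clock, or additional memory. The delays may be unbounded, the adversaries may be Byzantine, and the graph condition is weaker than in [7]. For bounded delays, the settling time is polynomial.
2. Suppose that the delays can reach $18c$ and that $n>2\sqrt n+5F+7$. Then every valid memoryless rule, as defined in Section II, needs $\varepsilon\le c/(n-2\sqrt n-5F-7)^2$ (Theorem 2). This is true already for malicious agents on $(2F+1)$-robust graphs.
3. A sharper analysis of averaging could not give the first result. With equal weights, $n\ge 11F+13$, and delays up to $\tau>0$, the worst-case error of the E-MSR rule is at least $\max\{2^{n-4F-2}\varepsilon,\tau/6\}$ (Proposition 1). In particular, it does not vanish with $\varepsilon$.

In the negative results, malicious agents may start broadcasting before the first update of the regular agents.

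Our rule follows the largest retained value while staying within a fixed distance of the smallest one. A rule of this form was used by Locher and Wattenhofer [11] for fault-free clock synchronization. Unlike their clocks, our states also move backward, which is essential on directed graphs.

Section II describes the model. Section III presents the protocol and its analysis, and Section IV proves the lower bounds. Section V compares the bounds numerically, and Section VI concludes.

## II. PROBLEM FORMULATION

### A. Preliminaries on graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ nodes. Node $i$ receives data from its neighbors $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$, and $d_i=|\mathcal N_i|$.

**Definition 1** [3]. A graph is *$r$-robust* if, of any two disjoint nonempty node sets, at least one contains a node with $r$ or more neighbors outside that set.

We use two standard facts [3].

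- A complete graph with at least $4F+1$ nodes is $(2F+1)$-robust. To see this, consider the smaller of the two sets.
- An $r$-robust graph remains so if we add edges, or add a node with at least $r$ neighbors. Indeed, either the new node is one of the two sets by itself, or it can be removed from them.

### B. Self-triggered consensus protocol

The nodes are divided into the set $\mathcal R$ of regular agents and the set $\mathcal A$ of adversaries. A regular agent obeys $\dot x_i=u_i$ and has triggering times $0=t_0^i<t_1^i<\cdots$. At $t=t_k^i$, it computes a number $g_i(t)$ and sets

$$
u_i=\operatorname{sign}f_\varepsilon(g_i(t)),\qquad t_{k+1}^i=t+\max\{|g_i(t)|,\varepsilon\}, \tag{2}
$$

where $f_\varepsilon(z)=z$ if $|z|\ge\varepsilon$ and $f_\varepsilon(z)=0$ otherwise. Hence

$$
x_i(t_{k+1}^i)=x_i(t_k^i)+f_\varepsilon(g_i(t_k^i)). \tag{3}
$$

We say that this *update* begins at $t_k^i$, is completed at $t_{k+1}^i$, and has the *result* (3). The agent *rests* if $|g_i|<\varepsilon$.

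An agent broadcasts its initial state and its state after each move. The last broadcast value of agent $j$ is thus $\hat x_j(t)=x_j(t_k^j)$ for $t_k^j\le t<t_{k+1}^j$, and we put $\hat x_j(t)=x_j(0)$ for $t<0$. The *reading* of neighbor $j$ at agent $i$ is $\hat x_j(t-\tau_j^i(t))$, where $\tau_j^i(t)\ge0$. The delays are called *finite* if

$$
t-\tau_j^i(t)\to\infty\quad\text{as }t\to\infty
$$

on all edges between regular agents. This is the totally asynchronous model of [12]. They are *bounded by $\tau$* if $\tau_j^i(t)\le\tau$ throughout.

In the E-MSR algorithm, agent $i$ deletes the $F$ largest readings above $x_i(t)$, or all readings above $x_i(t)$ if there are fewer. It treats the readings below $x_i(t)$ in the same way. With $\mathcal M_i(t)$ the set of remaining neighbors, the protocol of [7] uses

$$
g_i(t)=\sum_{j\in\mathcal M_i(t)}a_{ij}(t)\big(\hat x_j(t-\tau_j^i(t))-x_i(t)\big). \tag{4}
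$$

Let $\overline v_i(t)$ and $\underline v_i(t)$ be the largest and the smallest of $x_i(t)$ and the remaining readings.

**Definition 2.** A *memoryless rule* gives $g_i$ as a function of the agent's state and the multiset of its readings. The function is the same for all regular agents and may depend on $n$, $F$, $\varepsilon$, and the delay bound. The rule is *valid* if $x_i+f_\varepsilon(g_i)\in[\underline v_i,\overline v_i]$ always holds.

Validity reflects that the $F$ most extreme readings on either side may be forged. We do not require continuity, monotonicity, or translation invariance, and the rule may inspect the deleted readings. An example is (4) with $a_{ij}=1/(d_i+1)$.

### C. Adversarial model and resilient consensus

Throughout, $F\ge1$. The set $\mathcal A$ is *$F$-total* if $|\mathcal A|\le F$. It is *$F$-local* if $|\mathcal N_i\cap\mathcal A|\le F$ for all $i\in\mathcal R$.

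The readings of a *Byzantine* agent are arbitrary. A *malicious* agent broadcasts arbitrary values at arbitrary times, possibly starting before time $0$. Each broadcast carries the same value on all outgoing edges and is subject to their delays.

Let $\mathcal S=[\min_{i\in\mathcal R}x_i(0),\max_{i\in\mathcal R}x_i(0)]$, and let $\Delta$ be its length.

**Definition 3.** *Resilient consensus at the error level $c$* is reached if the following hold for all initial states and all admissible adversaries and delays.

1. Safety condition: $x_i(t)\in\mathcal S$ for all $i\in\mathcal R$ and $t\ge0$.
2. Consensus condition: $\limsup_{t\to\infty}|x_i(t)-x_j(t)|\le c$ for all $i,j\in\mathcal R$.

We ask how small $c$ can be made for a given $\varepsilon$.

## III. SELF-TRIGGERED CONSENSUS PROTOCOL

### A. Capped maximum algorithm

Fix a parameter $B\ge n\varepsilon$. At each triggering time, a regular agent takes the following steps.

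1. (Deletion) It deletes readings as in the E-MSR algorithm and obtains $\underline v_i$ and $\overline v_i$.
2. (Choice of target) It computes
$$
p_i=\min\{\overline v_i,\ \underline v_i+B\},\qquad g_i=p_i-x_i. \tag{5}
$$
3. (Motion) It applies (2). If it moves, it broadcasts its state on arrival.

Since $p_i\in[\underline v_i,\overline v_i]$, this is a valid memoryless rule.

### B. Closed sets

Let $\mathcal G_{\mathcal R}$ be the subgraph induced by $\mathcal R$. Call a nonempty set $\mathcal C\subseteq\mathcal R$ *closed* if each of its nodes has at most $F$ regular neighbors outside $\mathcal C$. Then $\mathcal G_{\mathcal R}$ is $(F+1)$-robust exactly when any two closed sets intersect. This is the case if $\mathcal G$ is $(2F+1)$-robust and $\mathcal A$ is $F$-local, because any $2F+1$ neighbors of a regular node include $F+1$ regular ones.

The next lemma is a form of the propagation argument in [4].

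**Lemma 1.**

(i) If $\mathcal W\subseteq\mathcal R$ contains no closed set, it can be ordered as $i_1,\dots,i_q$ so that each $i_k$ has at least $F+1$ neighbors in $(\mathcal R\setminus\mathcal W)\cup\{i_1,\dots,i_{k-1}\}$.

(ii) If $\mathcal G_{\mathcal R}$ is $(F+1)$-robust and $|\mathcal R|\ge2$, every closed set has at least two nodes.

**Proof:** (i) If $\mathcal W$ is nonempty, it has a node with $F+1$ regular neighbors outside $\mathcal W$. Take this node as $i_1$, remove it, and repeat.

(ii) Since $F\ge1$, the set $\mathcal R\setminus\{i\}$ is closed. Hence $\{i\}$ is not. ∎

### C. Resilient consensus analysis

We now state the main result.

**Theorem 1.** Suppose that the adversaries are Byzantine or malicious and form an $F$-local set, that $\mathcal G_{\mathcal R}$ is $(F+1)$-robust, and that the delays are finite. Under the protocol (2), (5) with $B\ge n\varepsilon$, the regular states stay in $\mathcal S$, and there is a finite time $T$ such that

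$$
|x_i(t)-x_j(t)|\le nB\qquad\text{for all } i,j\in\mathcal R,\ t\ge T.
$$

In particular, with $B=n\varepsilon$, resilient consensus at the error level $c$ is reached if

$$
\varepsilon\le c/n^2 .
$$

If the delays are bounded by $\tau$, one can take

$$
T=\frac{3n\Delta(2\Delta+\tau)}{B-(n-1)\varepsilon}. \tag{6}
$$

**Proof:** By the *inputs* of an update we mean the agent's own state and its readings of regular neighbors. The following three facts hold for every update.

- **(U1)** The values $\underline v_i$ and $\overline v_i$, and hence the result, lie between the smallest and the largest input. This is because any $F+1$ readings include a regular one.
- **(U2)** If $F+1$ readings are at least $b$, then $\overline v_i\ge b$. If $F+1$ readings are at most $b$, then $\underline v_i\le b$.
- **(U3)** The result equals $x_i$ or $p_i$, and it differs from $p_i$ by less than $\varepsilon$.

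Every update lasts at least $\varepsilon$, so we may use induction over the updates in the order in which they begin.

*1) Safety condition.* Each input is an initial regular state or the result of an earlier update. By (U1) and induction, all results lie in $\mathcal S$. States are monotone between triggering times, so they lie in $\mathcal S$ at all times.

*2) Consensus condition.* If $\Delta\le nB$, safety proves the claim. We therefore assume $\Delta>nB$. In particular, $|\mathcal R|\ge2$ and every update lasts at most $\Delta$.

We first divide time into rounds. Let $T_0=0$. Given $T_r$, every regular agent has completed, by time $T_r+2\Delta$, an update begun at or after $T_r$. Choose $T_{r+1}\ge T_r+2\Delta$ such that

$$
t-\tau_j^i(t)\ge T_r+2\Delta\qquad\text{for all }t\ge T_{r+1}
$$

on all edges between regular agents. If the delays are bounded by $\tau$, we take $T_r=r(2\Delta+\tau)$. The rounds have two properties.

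- **(P1)** The inputs of an update begun at or after $T_{r+1}$ are results of already completed updates begun at or after $T_r$.
- **(P2)** An update begun before $T_r$ is completed by $T_{r+1}$.

Let $\mu_r\in\mathcal S$ be the infimum of the inputs of all updates begun at or after $T_r$. Put $\sigma=B-(n-1)\varepsilon>0$. We claim that for every $r$, at least one of the following holds:

$$
\mu_{r+2n}\ge\mu_r+\sigma, \tag{7}
$$

$$
x_i(t)\in[\mu_r,\mu_r+nB]\quad\text{for all }i\in\mathcal R,\ t\ge T_{r+n}. \tag{8}
$$

Fix $r$ and let $\Lambda=\mu_r+B$. For an update begun at or after $T_r$, (U1) gives $\underline v_i\ge\mu_r$. Thus

$$
p_i\ge\min\{\overline v_i,\Lambda\}\ge\min\{x_i,\Lambda\}. \tag{9}
$$

By (U3), an agent whose state is at least $\Lambda$ at a triggering time $t\ge T_r$ never falls below $\Lambda$ again. Let $\mathcal K$ be the set of regular agents whose state is at least $\Lambda$ at one of their triggering times in $[T_r,T_{r+n}]$. We distinguish two cases.

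**Case 1. The set $\mathcal R\setminus\mathcal K$ contains no closed set.** Since $\mathcal R$ itself is closed, $\mathcal K$ is nonempty. Order $\mathcal R\setminus\mathcal K$ as $i_1,\dots,i_q$ by Lemma 1(i), where $q\le n-1$. Let $\mathcal K_k=\mathcal K\cup\{i_1,\dots,i_k\}$. We show the following by induction on $k$:

> Every update of an agent in $\mathcal K_k$ begun at or after $T_{r+n+k}$ has result at least $\Lambda-k\varepsilon$.

For $k=0$, this is the observation after (9). For $k\ge1$, only agent $i_k$ needs to be checked. It has $F+1$ neighbors in $\mathcal K_{k-1}$, and by (P1) their readings are at least $\Lambda-(k-1)\varepsilon$. By (U2) and (9), so is its target. By (U3), its result is at least $\Lambda-k\varepsilon$.

Hence all updates begun at or after $T_{r+2n-1}$ have results at least $\Lambda-(n-1)\varepsilon=\mu_r+\sigma$. Now (P1) gives (7).

**Case 2. There is a closed set $\mathcal C\subseteq\mathcal R\setminus\mathcal K$.** By robustness, $\mathcal R\setminus\mathcal C$ contains no closed set. Order it as $i_1,\dots,i_q$ by Lemma 1(i). By Lemma 1(ii), $q\le n-2$. Let $\mathcal C_k=\mathcal C\cup\{i_1,\dots,i_k\}$. We show the following by induction on $k$:

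> Every update of an agent in $\mathcal C_k$ begun at or after $T_{r+k}$ and completed by $T_{r+n}$ has result at most $\Lambda+k(B+\varepsilon)$.

For $k=0$, this holds because $\mathcal C\cap\mathcal K=\emptyset$. For $k\ge1$, consider such an update of $i_k$. By (P1), the readings of its $F+1$ neighbors in $\mathcal C_{k-1}$ are covered by the induction hypothesis. Hence (U2) gives $\underline v_{i_k}\le\Lambda+(k-1)(B+\varepsilon)$. By (5) and (U3), the result exceeds this bound by at most $B+\varepsilon$.

Let $M=\Lambda+(n-2)(B+\varepsilon)$. By (P2) and the statement just proved, all updates begun in $[T_{r+n-2},T_{r+n-1})$ have results at most $M$. By (P1), (U1), and induction, all later updates have inputs and results at most $M$. These inputs and results are also at least $\mu_r$.

By (P2), an update in progress at a time $t\ge T_{r+n}$ began at or after $T_{r+n-1}$. Thus $x_i(t)\in[\mu_r,M]$. Since

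$$
M-\mu_r=(n-1)B+(n-2)\varepsilon\le nB,
$$

we obtain (8), and the claim is proved.

Finally, apply the claim with $r=0,2n,4n,\dots$. As $\mu_r$ is nondecreasing and lies in $\mathcal S$, (7) can hold for at most $\Delta/\sigma$ of these values. So (8) holds for some $r\le2n\Delta/\sigma$. Since $\sigma\le B<\Delta$, we have $r+n\le3n\Delta/\sigma$, which gives (6). ∎

The delays disappear from the error because of (9). An agent that has reached $\Lambda$ cannot be pulled back below it, however many updates it makes with old data. The two cases then lose $\varepsilon$ and $B+\varepsilon$ per agent, whereas averaging loses a constant factor per agent. Spreading large values first and small values second is also the principle of the MinMax algorithms for fault-free networks [13]. Here both effects come from a single state variable, with no phases.

## IV. LIMITS OF MEMORYLESS PROTOCOLS

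In this section, the adversaries are malicious and $F$-total, the delays are bounded by some $\tau>0$, and the rule is valid and memoryless. Validity has two consequences.

- **(V1)** An agent rests if at most $F$ of its readings are above its state and at most $F$ are below.
- **(V2)** An agent with $2F+1$ neighbors moves only toward the median of its readings, and never past it.

In our constructions, an adversary *shows* chosen values from a finite list to different agents. A malicious agent can do so with the help of delays, as in an example of [14]. It broadcasts the list cyclically with period $\tau/2$, starting at time $-\tau$, and the delay on each edge selects the desired entry. Delays that are not specified below are zero.

### A. Necessity of the graph condition

The condition of Theorem 1 is the known one for Byzantine adversaries [3], [4], [10]. In the present model, it is also necessary for malicious ones.

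**Corollary 1.** For a given graph $\mathcal G$, some valid memoryless rule reaches resilient consensus at a finite error level if and only if deleting any set of at most $F$ nodes leaves an $(F+1)$-robust graph.

**Proof:** Sufficiency follows from Theorem 1. Conversely, suppose that some $F$-total set $\mathcal A$ leaves two disjoint closed sets. Start one at $0$ and the other at $\Delta$, and let the adversaries show each of these agents its own state. By (V1), none of them moves, and $\Delta$ is arbitrary. ∎

### B. Optimality of the error level

We say that a rule *attains $c$* if it reaches resilient consensus at the error level $c$ on every $(2F+1)$-robust graph with $n$ nodes.

**Theorem 2.** Let $n>2\sqrt n+5F+7$. If a valid memoryless rule attains $c$ under delays bounded by $\tau\ge18c$, then

$$
c\ge(n-2\sqrt n-5F-7)^2\,\varepsilon .
$$

The proof exploits a conflict. If agents can rest far from the median of their readings, a chain of resting agents produces a large error. If they cannot, the adversaries can drive one agent back and forth between two groups, and the delays make each group see it as nearby.

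For real numbers $a,y,x$, write $y\to_a x$ if there is $z\in\mathbb R^F$ such that an agent at $x$ rests when its $2F+1$ readings are $y$, $F$ copies of $a$, and the entries of $z$. Taking $z=(y,\dots,y)$ in (V2), we get

$$
|x-y|<\varepsilon\ \Longrightarrow\ y\to_a x\quad\text{for every }a. \tag{10}
$$

**Lemma 2.** Let $n\ge4F+4$, and suppose that the rule attains $c$. Put $\beta=c/(n-4F-3)$. Then $c\ge(n-4F-1)\varepsilon$, so that $\varepsilon\le\beta\le c$. Moreover, for every $a\in\mathbb R$:

(i) there is $h\in[a-c,a]$ such that $h\to_a x$ implies $x>h-\beta$;

(ii) there is $y\in[a,a+c]$ such that $y\to_a x\to_a x'$ implies $x'<y+2\beta$.

**Proof:** Let $L=n-4F-1$. We first show that

$$
a=y_0\to_a y_1\to_a\cdots\to_a y_k,\quad k\le L\quad\Longrightarrow\quad|y_k-a|\le c. \tag{11}
$$

Take a complete graph on $n-k\ge4F+1$ nodes, consisting of $F$ adversaries and regular agents at $a$. Add agents $1,\dots,k$ with states $y_1,\dots,y_k$. The neighbors of agent $j$ are the adversaries, $F$ regular agents of the complete graph, and agent $j-1$. Here agent $0$ is one more regular agent of the complete graph. The resulting graph is $(2F+1)$-robust.

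The adversaries show $a$ within the complete graph. To agent $j$, they show a vector $z$ that witnesses $y_{j-1}\to_a y_j$. Then no regular agent ever moves, which proves (11).

By (10) and (11), $c\ge L\varepsilon$.

For (i), start from $a$ and take steps of $\to_a$ that lower the value by at least $\beta$, as long as this is possible. Since $L\beta>c$, (11) forces the process to stop after fewer than $L$ steps. Its last value is the required $h$.

For (ii), take pairs of steps that raise the value by at least $2\beta$. A sequence of $\lfloor L/2\rfloor$ pairs would gain at least $(L-1)\beta>c$. So the process stops earlier, and its last value is the required $y$. ∎

**Lemma 3.** Let $\ell\le y\le w\le h$ and $\varepsilon\le\beta\le h-y$. Suppose that for some $a,a'\in\mathbb R$:

(a) $h\to_{a'}x$ implies $x\ge h-\beta$;

(b) $y\to_a x\to_a x'$ implies $x'\le w$;

(c) there is a sequence $w=w_0\to_h w_1\to_h\cdots\to_h w_k=\ell$.

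Let $k'>\beta/\varepsilon$ be an integer. If $n\ge5F+5+k+k'$ and $\tau\ge6(h-y)$, then some $(2F+1)$-robust graph with $n$ nodes has an execution in which two regular agents stay at $\ell$ and $h$ forever.

**Proof:** We may assume $n=5F+5+k+k'$, since further nodes can be added with $2F+1$ neighbors and no outgoing edges.

*1) The graph.* There are $F$ adversaries, each with edges to and from all other nodes. There are two groups $\mathcal P_1,\mathcal P_2$ of regular agents called *anchors*. Each group has $F$ low anchors at $\ell$ and $F$ high anchors at $h$. Every other regular agent has exactly $F+1$ regular neighbors, namely one predecessor and $F$ anchors of $\mathcal P_1$:

| Agent | Initial state | Predecessor | Anchors of $\mathcal P_1$ |
|---|---|---|---|
| holder | $y$ | a low anchor | high |
| oscillator | $h$ | holder | high |
| relay | $y$ | oscillator | high |
| lower chain, $j=0,\dots,k$ | $w_j$ | relay if $j=0$, else node $j-1$ | high |
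| upper chain, $j=0,\dots,k'$ | $h-\beta+j\beta/k'$ | oscillator if $j=0$, else node $j-1$ | low |

The regular neighbors of an anchor are the $2F$ anchors of the other group and the last node of one chain. Low anchors use the lower chain, and high anchors use the upper chain.

*2) Robustness.* Let $\mathcal C$ be closed. A node of $\mathcal C$ that is not an anchor has its predecessor or an anchor in $\mathcal C$. Following predecessors, we find an anchor in $\mathcal C$.

An anchor in $\mathcal C$ has at least $F+1$ neighbors in $\mathcal C$. None of them is in its own group, and at least $F$ are in the other group. Applying this to both groups shows that $\mathcal C$ has at least $F$ anchors of each group and that $|\mathcal C|\ge2F+1$.

Suppose that $\mathcal C$ and $\mathcal C'$ are disjoint closed sets. Then each has exactly $F$ anchors of each group, and every anchor lies in the same set as the last node of its chain. So all low anchors lie in one set, say $\mathcal C$, and all high anchors lie in $\mathcal C'$.

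A node of $\mathcal C$ that belongs to the lower chain or is the relay has $F$ high anchors as neighbors, so its predecessor is in $\mathcal C$. Hence the oscillator is in $\mathcal C$. The same argument along the upper chain puts it in $\mathcal C'$, a contradiction. Thus any two closed sets intersect.

Now suppose that $\mathcal V_1,\mathcal V_2$ violate $(2F+1)$-robustness of the whole graph. If $\mathcal V_m$ contains no adversary, it is closed. If it contains one, it omits at most $2F$ nodes. In either case $|\mathcal V_m|\ge2F+1$. Since the sets are disjoint, each omits at least $2F+1$ nodes, so neither contains an adversary. They are therefore disjoint closed sets, which is impossible.

*3) The execution.* Let $P=3(h-y)$, and call $[mP,(m+1)P)$ phase $m$.

The adversaries all show the oscillator $a$ in even phases and $a'$ in odd phases. They always show the relay $a$. To each chain node with $j\ge1$, they show a vector that makes it rest, which exists by (c) and (10). To every other regular agent, they show its own initial state.

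The relay reads the oscillator as of the latest odd multiple of $P$, or as of time $0$ during phase $0$. The first node of each chain reads its predecessor as of the latest even multiple of $P$. These delays are less than $2P\le\tau$.

We check by induction over time that only the oscillator and the relay move. As long as this is so, both stay in $[y,h]$ by validity, and their updates last at most $h-y$. Their readings are constant within each phase. By (V2), from its first update in a phase, each moves in one direction until it rests, and then it rests for the remainder of the phase. This takes at most $2(h-y)<P$ from the start of the phase.

Consequently, the oscillator ends each even phase at a point $x$ with $y\to_a x$. The relay ends the following odd phase at a point $x'$ with $x\to_a x'$, and so $x'\le w$ by (b). The oscillator ends each odd phase at a point $x''$ with $h\to_{a'}x''$, and so $x''\ge h-\beta$ by (a). The initial states of these two agents satisfy the same bounds.

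Thus the first node of the lower chain always reads its predecessor at or below its own state $w$. The first node of the upper chain always reads its predecessor at or above its own state $h-\beta$. Both rest by (V1), as do the holder and the anchors. The remaining chain nodes rest by the choice of the values shown to them. ∎

**Proof of Theorem 2:** Let $\beta=c/(n-4F-3)$ and $s=\lceil\sqrt n\rceil$. If $\beta\ge n\varepsilon$, there is nothing to prove, so assume $\beta<n\varepsilon$. We construct data for Lemma 3 with

$$
k=2s,\qquad 2c\le h-y\le3c. \tag{12}
$$

Apply Lemma 2(i) at $a'=0$ to obtain $h$. Apply Lemma 2(ii) at $a=h-3c$ to obtain $y$. Then (a) and (b) hold with $w=y+2\beta\le h$. Starting from $w$, try to take $s$ successive pairs of steps of $\to_h$, each pair lowering the value by at least $2\beta/s$.

**Case 1. All $s$ pairs can be taken.** The sequence ends at some $\ell\le y$. This gives (c) and (12).

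**Case 2. The process stops at a point $y^*$.** Then $y^*\to_h x\to_h x'$ implies $x'>y^*-2\beta/s$. Replace the rule $g(x;v)$ by its reflection $-g(-x;-v)$, which is also valid and attains $c$. For the reflected rule, (b) holds with the new data

$$
a=-h,\qquad y=-y^*,\qquad w=y+2\beta/s.
$$

Apply Lemma 2(i) to the reflected rule at $a'=y+3c$. This yields a new $h\in[y+2c,y+3c]$ satisfying (a). Let $\ell=y$, and divide $[\ell,w]$ into $2s$ equal steps. Their length is $\beta/s^2<\varepsilon$, so (10) gives (c). Again (12) holds.

In both cases, $\varepsilon\le\beta\le h-y$, $w\le h$, and $6(h-y)\le18c\le\tau$. Take $k'=\lfloor\beta/\varepsilon\rfloor+1$. If $n\ge5F+5+2s+k'$, Lemma 3 would give a permanent disagreement of at least $2c>c$. Hence

$$
\beta/\varepsilon\ge k'-1\ge n-5F-5-2s\ge n-2\sqrt n-5F-7 .
$$

Since $c=(n-4F-3)\beta$, the theorem follows. ∎

The two lemmas also explain why (5) uses the network size. Suppose that one rule attained, for every $n$, a finite level independent of $\tau$. Lemma 2 with $n=4F+4$ then gives a fixed $\beta$, together with points $y$ and $h$ arbitrarily far apart. Take $\ell=y$ and $w=y+2\beta$, and obtain (c) from (10). The number of nodes needed in Lemma 3 then depends only on $F$ and $\beta/\varepsilon$. At that size the error is unbounded as $\tau$ grows, a contradiction.

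### C. Error level of the averaging rule

**Proposition 1.** Let $n\ge11F+13$. If the rule (4) with $a_{ij}=1/(d_i+1)$ attains $c$ under delays bounded by $\tau>0$, then

$$
c\ge\max\{2^{\,n-4F-2}\varepsilon,\ \tau/6\}.
$$

**Proof:** For the first bound, take the graph used for (11) with $k=L=n-4F-1$, and add an edge from agent $L$ to each of the agents $1,\dots,L-1$. Place the regular agents of the complete graph at $2^{L-1}\varepsilon$, agent $j<L$ at $2^{L-1-j}\varepsilon$, and agent $L$ at $0$. The adversaries always broadcast $0$.

The agents of the complete graph rest by (V1). Agent $j<L$ retains only the values $0$ and $2x_j$, so $g_j=0$. Finally, $g_L=\varepsilon/(2F+2)<\varepsilon$. No agent moves, and hence $c\ge2^{L-1}\varepsilon$.

For the second bound, put $\beta=(2F+2)\varepsilon$. If $\tau/6<2\beta$, Lemma 2 gives $c\ge(7F+12)\varepsilon>\tau/6$. So assume $\tau/6\ge2\beta$.

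Consider an agent with $2F+1$ neighbors whose state differs from the median of its readings. It retains the median and deletes all readings on the opposite side of its own state. Therefore it rests only at a distance less than $\beta$ from the median. It follows that (a) and (b) of Lemma 3 hold with

$$
\ell=y=a=0,\qquad w=2\beta,\qquad h=a'=\tau/6.
$$

By (10), condition (c) holds with $k=4F+5$. With $k'=2F+3$, the lemma needs $11F+13$ nodes and gives $c\ge\tau/6$. ∎

The second bound does not contradict (1). The number $\kappa$ there counts triggering events, so it need not stay bounded as $\varepsilon$ decreases.

## V. NUMERICAL EXAMPLE

Table I evaluates the bounds on the worst-case ratio $c/\varepsilon$ over 3-robust graphs with one malicious agent.

**TABLE I.** Bounds on $c/\varepsilon$ for $F=1$. The last column assumes $\tau\ge18c$.

| $n$ | Rule (4), equal weights | Rule (5), $B=n\varepsilon$ | Every valid memoryless rule |
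|---|---|---|---|
| 25 | $\ge2^{19}$ | $\le625$ | $\ge9$ |
| 100 | $\ge2^{94}$ | $\le10{,}000$ | $\ge4{,}624$ |
| 400 | $\ge2^{394}$ | $\le160{,}000$ | $\ge121{,}104$ |
| 10,000 | $\ge2^{9994}$ | $\le10^8$ | $\ge9.58\times10^7$ |

For example, let $n=100$, $c=0.1$, and $\tau=2$. The averaging rule with equal weights cannot guarantee this level for any $\varepsilon$, since $\tau/6>c$. The rule (5) guarantees it with $\varepsilon=10^{-5}$. No valid memoryless rule does so with $\varepsilon>2.2\times10^{-5}$.

## VI. CONCLUSION

Replacing the average by a capped maximum gives the self-triggered ternary protocol the error level $n^2\varepsilon$ under all finite delays, provided that the adversaries are $F$-local and the regular agents form an $(F+1)$-robust graph. For $F=o(n)$ and a delay bound of at least 18 times the error level, this is asymptotically optimal among valid memoryless rules. We do not claim that transmissions stop once this level is reached. The lower bound does not cover protocols with memory, randomization, or agent-dependent rules, and the best error level without delays remains open.
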